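\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Rates for Differentially Private Synthetic Data from Smooth Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic dataset should protect individual records while preserving the averages that analysts need. Bojkovic and Loh used private density estimation to preserve $M$ bounded test functions on $n$ records, with error of order $M\log M/(n\epsilon)+\sqrt{\log M/n}$, when the data have a Lipschitz density bounded away from zero. We determine the optimal error for this problem up to constant factors, for every $M$ and every H\"older exponent $s$, with no lower bound on the density. On $[0,1]^p$, the answer depends on an effective domain size $D=\max\{(n\epsilon)^{p/(p+s)},n\epsilon^2\}$. For $\log D\le M\le e^D$, it is
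\[
\frac{\sqrt{\min\{M,D\}\,(1+|\log(M/D)|)}}{n\epsilon}.
\]
This can be polynomially smaller than the recently established $(n\epsilon)^{-1/2}$ rate for general query release. We also obtain the optimal error for discrete distributions with bounded R\'enyi condition number, and a polynomial-time algorithm which is nearly optimal for large classes and Lipschitz densities in fixed dimension.
\end{abstract}

\section{Introduction}

Hospitals and statistical agencies often wish to share data without exposing the people who supplied them. Differentially private synthetic data make this possible, at some cost in accuracy. Privacy must hold for every dataset, but accuracy is needed only for datasets that are likely to occur. We ask how much accuracy can be gained from regularity of the data-generating distribution.

Our point of departure is the work of Bojkovic and Loh~\cite{BL}. They ran the algorithm of Boedihardjo et al.~\cite{BSV} with a privately estimated reference measure, proved one guarantee for discrete distributions and one for Lipschitz densities, and asked for the optimal tradeoff between privacy and accuracy. We replace both guarantees by matching upper and lower bounds. Section~\ref{SecRefine} gives a mechanism whose error decreases as the reference measure improves. Section~\ref{SecDiscrete} applies it to discrete data, and Section~\ref{SecContinuous} contains our main result, for continuous data. The optimal mechanism is not computationally efficient; Section~\ref{SecComp} gives an efficient alternative.

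The strongest general results for $M$ test functions on a finite domain $\Omega$ are due to Fitzsimons~\cite{Fit} and Zou~\cite{Zou}. They attain error $O(\sqrt{\log|\Omega|\log M/(n\epsilon)})$, the latter in time polynomial in $n$, $M$ and $|\Omega|$. This matches a worst-case lower bound for large $M$ and $|\Omega|$~\cite{Har}. On an unrestricted domain, the worst-case error is of order $\min\{1,M/(n\epsilon)\}$~\cite{HT,SU}. Bounded densities~\cite{HR,HRS} and public data~\cite{Liu} have been used to remove the dependence on $|\Omega|$, with rates no faster than $(n\epsilon)^{-1/2}$. Sampling directly from a private density estimate~\cite{WZ,BD,LGG} incurs a privacy cost of $(n\epsilon)^{-s/(p+s)}$. For large classes, our privacy cost has exponent $(p+2s)/(2p+2s)$, which exceeds both $1/2$ and $s/(p+s)$. A separate line of work assumes smooth test functions~\cite{DHZ}, whereas ours need only be bounded and measurable.

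We use several known ideas. Running the exponential mechanism~\cite{MT} over a net is due to Blum et al.~\cite{BLR}, and multiscale private estimators appear in~\cite{BBNS,Coin}. Our covering bound adapts the method of Maurey and Carl~\cite{Carl}. Averaging a truncated statistic over a random direction is in the spirit of Catoni and Giulini~\cite{CG}. The lower bounds are average-case versions of packing arguments~\cite{HT}. The efficient algorithm uses the selection-only iteration of~\cite{Fit} and the input smoothing of~\cite{Zou}.

\textbf{Notation:} The domain $\Omega$ carries a known probability measure $\lambda$, which is uniform in Sections~\ref{SecDiscrete} and~\ref{SecContinuous}. We identify measures with their $\lambda$-densities and write $\nu f=\int f\,d\nu$. The symbol $\|\cdot\|_q$ denotes the $L_q(\lambda)$ norm of a function or the $\ell_q$ norm of a vector. The R\'enyi condition number is $\kappa(\nu\|\lambda)=\|\nu\|_2^2$. The empirical measure of a dataset $X$ is $\nu_X$, and $d_H$ is Hamming distance. Throughout, $0<\epsilon\le1$, $N:=n\epsilon\ge1$, $0<\gamma\le1/4$ and $\Gamma:=\log(1/\gamma)$. Positive constants $c,C$ are absolute, except in results about H\"older densities, where they may depend on $(p,s,L)$.

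\section{Background}

Let $\F$ be a class of $M$ measurable functions from $\Omega$ to $[-1,1]$. We collect them in a map $\Phi:\Omega\to B_\infty:=[-1,1]^M$.

\begin{definition}[Privacy]
A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\PP(\mathcal A(X)\in S)\le e^\epsilon\,\PP(\mathcal A(X')\in S)$ for every measurable $S$ and all $X,X'\in\Omega^n$ with $d_H(X,X')\le1$.
\end{definition}

\begin{definition}[Accuracy]
The error of a vector $y$ is $\|y-\nu_X\Phi\|_\infty$. A dataset $Y\in\Omega^k$ is $\delta$-accurate if $\nu_Y\Phi$ has error at most $\delta$. We call the size $k$ admissible if $k=n$ or $k>32\log(2M)/\delta^2$.
\end{definition}

Theorems III.1 and IV.1 of~\cite{BL} give $2\epsilon$-private, $8\delta$-accurate data under conditions that include
\[
n\ge\frac{2M}{\epsilon\delta}\log\frac M\gamma,\qquad \min\{n,k\}\ge\frac1{\delta^2}\log\frac M\gamma .
\]
The discrete theorem also needs $n\ge8|\Omega|/\tau_1^2\ge8|\Omega|^3$, where $\tau_1$ is the smallest point mass. The continuous theorem needs a Lipschitz density with a positive lower bound. Table~\ref{Tab} compares these guarantees with ours.

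\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}\hline
\textbf{Result}&\textbf{Setting}&\textbf{Error bound}\\\hline
\cite{BL}&discrete or Lipschitz, density bounded below&$M\log M/N+\sqrt{\log M/n}$\\\hline
\cite{Fit,Zou}&finite $\Omega$&$\sqrt{\log|\Omega|\log M/N}$\\\hline
Theorem~\ref{ThmDisc}&finite $\Omega$, $\kappa(\nu\|\lambda)\le K$&$\sqrt{\log K\log M/N}$\\\hline
Theorem~\ref{ThmCont}&H\"older density, few functions&$\sqrt{M\log(eD/M)}/N$\\\hline
Theorem~\ref{ThmCont}&H\"older density, many functions&$\sqrt{\log M}\,\big(n^{-1/2}+N^{-\frac{p+2s}{2p+2s}}\big)$\\\hline
\end{tabular}
\caption{Simplified error bounds at a fixed confidence level}\label{Tab}
\end{table}

Our rates share one form. For $D\ge1$, put
\begin{equation}\label{EqRho}
d=\min\{M,D,N\},\quad a=\log\frac{eD}d,\quad b=\log\frac{eM}d,\quad \rho(D)=\frac{\min\{d,\sqrt{dab}\}}N .
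\end{equation}

\section{Refining a reference measure}\label{SecRefine}

In~\cite{BL}, a better reference measure reduces the size of a linear program, while the noise added to each test function stays the same. We use the reference measure to reduce the noise.

\begin{theorem}\label{ThmRefine}
Let $(\Omega,\lambda)$ be any probability space and let $\chi\ge1/N$. Define $d,a,b$ by~\eqref{EqRho} with $D=N\chi$, and put $\Lambda=ab+\Gamma$. For each probability density $\mu$, Algorithm~1 of Appendix~\ref{AppRefine} is $\epsilon/2$-differentially private.

Suppose $X$ is an i.i.d.\ sample from $\nu$, where $\epsilon\|\nu\|_2\le\chi$, and allow $\mu$ to depend on $X$. Outside an event of probability $3\gamma$, if $\|\mu-\nu\|_2\le\chi$, then the output has error at most
\[
C\sqrt{(d+\Lambda)\Lambda}\,/N .
\]
If $\lambda$ is uniform on a finite set, the same holds for a fixed dataset with $\nu=\nu_X$, with no condition on $\|\nu\|_2$.
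\end{theorem}

The proof is in Appendix~\ref{AppRefine}. The algorithm repeatedly shrinks a convex set containing $\nu_X\Phi$. It reads the data only through truncated combinations of test functions, which have low sensitivity, and uses $\mu$ to supply the parts that were cut off. Both the privacy costs and the errors of successive stages form geometric series.

\begin{remark}\label{RemBSV}
Under the hypothesis $\kappa(\nu\|\lambda)\le K$ of~\cite{BSV}, take $\mu=\lambda$ and $\chi=\sqrt K$. For $\log(eKN/\gamma)\le M\le N$, the error is $O(\sqrt{M\log(eKN/\gamma)}/N)$ on any domain, including unbounded ones.
\end{remark}

\section{Synthetic data on a discrete domain}\label{SecDiscrete}

Let $\Omega$ be finite with $|\Omega|\ge2$, for example $\{0,\dots,t-1\}^p$. We take $\mu$ to be either uniform or a perturbed histogram~\cite{WZ}.

\begin{theorem}\label{ThmDisc}
Let $K\ge2$, $\mathcal P=\{\nu:\kappa(\nu\|\lambda)\le K\}$, $D=\min\{|\Omega|,KN\}$ and $\delta^*=\rho(D)$.
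\begin{enumerate}
\item For every $\F$, every $\delta\ge C\Gamma\delta^*$ and every admissible $k$, there is an $\epsilon$-differentially private mechanism whose output $Y\in\Omega^k$ is $\delta$-accurate with probability at least $1-\gamma$, whenever $X$ is i.i.d.\ from a member of $\mathcal P$.
\item There is a class of at most $M$ test functions for which every $\epsilon$-differentially private mechanism has error at least $c\delta^*$ with probability at least $c$, for some $\nu\in\mathcal P$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{AppUpper} and~\ref{AppLower}. Since $x\log(eA/x)$ increases on $(0,A]$, we have
\[
\delta^*\le\min\left\{\frac MN,\ \frac{\sqrt{M\log(eKN)}}N,\ \sqrt{\frac{\log(eK)\log(eM)}N}\right\}.
\]
For uniform $\nu$, the requirement $n\ge8|\Omega|^3$ of~\cite{BL} is thus replaced by one which does not involve $|\Omega|$.

\section{Synthetic data on a continuous domain}\label{SecContinuous}

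Now let $\Omega=[0,1]^p$ and $s,L>0$, and put $s_0=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ consist of the probability densities whose partial derivatives of order $s_0$ are $(s-s_0)$-H\"older with constant $L$. The Lipschitz case is $s=1$.

\begin{theorem}\label{ThmCont}
Both parts of Theorem~\ref{ThmDisc} hold on $[0,1]^p$ with $\mathcal P=\mathcal H(s,L)$,
\[
D=\max\big\{N^{p/(p+s)},\,n\epsilon^2\big\},\qquad
\delta^*=\rho(D)+\min\left\{1,\sqrt{\frac{(\log(M/D))_+}n}\right\}.
\]
\end{theorem}

The proof is also in Appendices~\ref{AppUpper} and~\ref{AppLower}. Thus $\delta^*$ is the minimax error for every sufficiently small fixed $\gamma$. The first term of $D$ reflects uncertainty about the density. The second reflects the fluctuations of the sample, and its lower bound holds even when $\nu$ is known to be uniform. Substitution in~\eqref{EqRho} gives the following.

\begin{corollary}\label{Cor}
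In Theorem~\ref{ThmCont},
\[
\delta^*\asymp\begin{cases}
M/N,& M\le\log(eD),\\
\sqrt{M\log(eD/M)}/N,&\log(eD)\le M\le D,\\
\sqrt{D\log(eM/D)}/N,& D\le M\le e^D,\\
\min\{1,\,D/N+\sqrt{\log M/n}\},& M\ge e^D.
\end{cases}
\]
In all cases $\delta^*\le C\sqrt{\log(eM)}\,\big(n^{-1/2}+N^{-\frac{p+2s}{2p+2s}}\big)$, and this is sharp for $D^2\le M\le e^D$.
\end{corollary}

\begin{remark}
For Lipschitz densities and fixed $\gamma$, it therefore suffices that
\[
n\gtrsim\frac{\log(eM)}{\delta^2}+\frac1\epsilon\left(\frac{\log(eM)}{\delta^2}\right)^{\frac{p+1}{p+2}}.
\]
Discretizing the cube and applying~\cite{Fit,Zou} requires $n\gtrsim\log|\Omega|\log M/(\epsilon\delta^2)$, where $|\Omega|$ is the size of the grid.
\end{remark}

\section{Applications}

\subsection{Statistical tasks}

\textbf{Many proportions.} Fix $\epsilon$ and take $k=n$. An analyst may substitute synthetic proportions for true ones in a first-order analysis when the error is $o_P(n^{-1/2})$. By Corollary~\ref{Cor}, with $\gamma\to0$ slowly, this is achievable for all classes of size $M$ if and only if $M=o(n)$. The conditions of~\cite{BL} do not permit errors of this size.

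\textbf{Second moments.} Suppose the data lie in $[-1,1]^p$ and $\kappa(\nu\|\lambda)\le K$. Remark~\ref{RemBSV} applies to the products of two coordinates. In its range of validity, it preserves every entry of the second-moment matrix to within $O(p\sqrt{\log(eKN/\gamma)}/N)$.

\subsection{Computational considerations}\label{SecComp}

Algorithm~1 searches exponentially large nets. For large classes, nearly the same accuracy can be obtained efficiently. We count real arithmetic, elementary random sampling and evaluation of a test function as unit operations.

\begin{theorem}\label{ThmFast}
Fix $p$, $L$ and $s\le1$, and let
\[
\delta\ge C\sqrt{\log(2M/\gamma)}\left(n^{-1/2}+\sqrt{\Gamma\log(n/\gamma)}\;N^{-\frac{p+2s}{2p+2s}}\right),\qquad k\ge\frac{C\log(2M/\gamma)}{\delta^2}.
\]
There is an $\epsilon$-differentially private algorithm, with running time polynomial in $(n,M,k)$, whose output is $\delta$-accurate with probability at least $1-\gamma$ for every $\nu\in\mathcal H(s,L)$.
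\end{theorem}

The proof is in Appendix~\ref{AppFast}. For fixed $\gamma$ and $D^2\le M\le e^D$, this is within $O(\sqrt{\log n})$ of optimal.

\section{Conclusion}

We have determined the tradeoff between privacy and accuracy in both settings of~\cite{BL}, up to constants at a fixed confidence level. We do not know whether the exact rate can be attained in polynomial time, particularly when it lies below the sampling error. We have not optimized the dependence on $\gamma$ or the dependence of the constants on $p$. Adaptation to unknown smoothness is a further open question.

\begin{thebibliography}{99}
\bibitem{BL} N. Bojkovic and P.-L. Loh, ``Differentially private synthetic data with private density estimation,'' arXiv:2405.04554, 2024.
\bibitem{BSV} M. Boedihardjo, T. Strohmer, and R. Vershynin, ``Privacy of synthetic data: A statistical framework,'' arXiv:2109.01748, 2021.
\bibitem{Fit} J. Fitzsimons, ``Pure-DP statistical query release at the conjectured square-root rate,'' arXiv:2607.20418, 2026.
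\bibitem{Zou} Z. Zou, ``Pure differentially private query release via Laplace input smoothing,'' arXiv:2611.04721, 2026.
\bibitem{Har} M. Hardt, ``A study of privacy and fairness in sensitive data analysis,'' Ph.D. thesis, Princeton University, 2011.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' STOC, 2010.
\bibitem{SU} T. Steinke and J. Ullman, ``Between pure and approximate differential privacy,'' \emph{J. Privacy and Confidentiality}, 2016.
\bibitem{HR} M. Hardt and G. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' FOCS, 2010.
\bibitem{HRS} N. Haghtalab, T. Roughgarden, and A. Shetty, ``Smoothed analysis of online and differentially private learning,'' arXiv:2006.10129, 2020.
\bibitem{Liu} T. Liu, G. Vietri, T. Steinke, J. Ullman, and Z. S. Wu, ``Leveraging public data for practical private query release,'' arXiv:2102.08598, 2021.
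\bibitem{WZ} L. Wasserman and S. Zhou, ``A statistical framework for differential privacy,'' \emph{J. Amer. Statist. Assoc.}, 2010.
\bibitem{BD} R. F. Barber and J. Duchi, ``Privacy and statistical risk: Formalisms and minimax bounds,'' preprint, 2014.
\bibitem{LGG} C. Lalanne, A. Garivier, and R. Gribonval, ``About the cost of central privacy in density estimation,'' arXiv:2306.14535, 2023.
\bibitem{DHZ} R. Ding, Y. He, and Y. Zhu, ``Minimax optimal differentially private synthetic data for smooth queries,'' arXiv:2602.01607, 2026.
\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' FOCS, 2007.
\bibitem{BLR} A. Blum, K. Ligett, and A. Roth, ``A learning theory approach to non-interactive database privacy,'' \emph{J. ACM}, 2013.
\bibitem{BBNS} J. B\l asiok, M. Bun, A. Nikolov, and T. Steinke, ``Towards instance-optimal private query release,'' SODA, 2019.
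\bibitem{Coin} S. Biswas, Y. Dong, G. Kamath, and J. Ullman, ``CoinPress: Practical private mean and covariance estimation,'' NeurIPS, 2020.
\bibitem{Carl} B. Carl, ``Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces,'' \emph{Ann. Inst. Fourier}, 1985.
\bibitem{CG} O. Catoni and I. Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' preprint, 2017.
\bibitem{BTK} N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk, ``On the set of divisors of a number,'' \emph{Nieuw Arch. Wiskunde}, 1951.
\end{thebibliography}

\appendices

\section{Auxiliary results}

We use basic composition and group privacy freely. We also use the guarantees of the exponential mechanism~\cite{MT}. Drawing $y$ with weight $e^{-V(X,y)}$ is $2\epsilon_0$-private if changing one record changes $V$ by at most $\epsilon_0$. On a finite set $\mathcal N$, the draw satisfies $V(y)\le\min V+\log|\mathcal N|+H$ with probability at least $1-e^{-H}$. The next three facts are standard.

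\begin{lemma}\label{LemConvex}
Let $V$ be convex on $B_\infty$, let $y^*\in B_\infty$, and let $y$ have density proportional to $e^{-V}$. Then $V(y)\le V(y^*)+2(M+H)$ with probability at least $1-e^{-H}$.
\end{lemma}
\begin{proof}
Restricting the integral to $(B_\infty+y^*)/2$ and using convexity gives $\int e^{-V}\ge2^{-M}\int e^{-V/2-V(y^*)/2}$. Hence $\E e^{(V(y)-V(y^*))/2}\le2^M$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{LemLap}
Standard Laplace variables $Z_1,\dots,Z_B$ satisfy $\|Z\|_2\le2e\Gamma\sqrt B$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
For $r=2\Gamma\ge2$, Jensen's inequality gives $\E(\|Z\|_2/\sqrt B)^r\le\E|Z_1|^r\le r^r$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{LemSigns}
Suppose at least $r$ of the numbers $x_j$ satisfy $|x_j|\ge w$. For independent uniform signs $\sigma_j$ and an integer $1\le v\le r$, we have $\PP(\sum_j\sigma_jx_j\ge w\sqrt{rv}/3)\ge e^{-3v}$.
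\end{lemma}
\begin{proof}
Split the indices into $v$ groups, each with at least $\lfloor r/v\rfloor$ large entries. Each group sum $S$ is symmetric and has $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality, $S\ge\frac w2\sqrt{\lfloor r/v\rfloor}$ with probability at least $3/32>e^{-3}$. The groups are independent.
\end{proof}

\section{The refinement mechanism}\label{AppRefine}

\subsection{Scales and convex sets}

Put $h=d+\Lambda$, and let $J\ge0$ be the largest integer with $16^J\le h/\Lambda$. For $0\le j\le J$, define
\[
t_j=4^{j-J},\qquad \eta_j=6^{-j}h/N,\qquad \zeta_j=t_j\eta_j=(2/3)^j\zeta_0,\qquad H_j=7^{-j}h .
\]
These satisfy
\begin{equation}\label{EqScales}
\zeta_0\le\frac{4\sqrt{h\Lambda}}N,\qquad \frac{t_jH_j}N=\Big(\frac67\Big)^j\zeta_j,\qquad \frac{\eta_j}\chi\ge6^{-j}e^{-a},\qquad \sum_je^{-H_j}\le\gamma,
\end{equation}
where the last inequality follows from $H_J\ge\Lambda\ge1+\Gamma$. Let
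\[
\mathcal V_j=\{v\in\mathbb Z^M:\|v\|_1\le3h8^{-j}/b\}.
\]
At most $\binom{2M+\lfloor x\rfloor}{\lfloor x\rfloor}\le(e+2eM/x)^x$ integer vectors have $\ell_1$ norm at most $x$. Since $M/h\le e^b$, it follows that
\begin{equation}\label{EqCount}
\log|\mathcal V_j|\le C(1+j)8^{-j}h\le CH_j .
\end{equation}

Write $f_\theta=\ip\theta\Phi$. Let $[x]_t$ be $x$ truncated to $[-t,t]$, and put $u_t(x)=x-[x]_t$. Define
\begin{align*}
W_j&=\Big\{\textstyle\int g\Phi\,d\lambda:\ \|g\|_1\le\eta_j,\ \|g\|_2\le\chi\Big\},\\
\Theta_j&=\big\{\theta\in\mathbb R^M:\ \|\theta\|_1\le1,\ \|u_{t_j}(f_\theta)\|_2\le\zeta_j/\chi\big\}.
\end{align*}
The set $W_j$ is symmetric and convex. It is compact because the set of allowed $g$ is weakly compact in $L_2(\lambda)$.

\begin{lemma}\label{LemDual}
Let $A,\beta\ge0$. If $\ip\theta v\le A\zeta_j+\beta\|\theta\|_1$ for all $\theta\in\Theta_j$, then $v\in AW_j+(\beta+A\zeta_j)B_\infty$.
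\end{lemma}
\begin{proof}
Let $\omega(\theta)=\sup_{w\in W_j}\ip\theta w$. By separation, it suffices to prove $\ip\theta v\le A\omega(\theta)+(\beta+A\zeta_j)\|\theta\|_1$ for every $\theta\ne0$. Rescale so that $\omega(\theta)+\zeta_j\|\theta\|_1=\zeta_j$. The required inequality is then the hypothesis, provided $\theta\in\Theta_j$.

Clearly $\|\theta\|_1\le1$. If $u=u_{t_j}(f_\theta)$ is nonzero in $L_2$, take $g=\alpha u$ with $\alpha=\min\{\eta_j/\|u\|_1,\chi/\|u\|_2\}$. Then
\[
t_j\eta_j\ge\omega(\theta)\ge\int gf_\theta\,d\lambda=\alpha\big(t_j\|u\|_1+\|u\|_2^2\big).
\]
This rules out $\alpha=\eta_j/\|u\|_1$. Hence $\alpha=\chi/\|u\|_2$, and $\chi\|u\|_2\le\zeta_j$.
\end{proof}

\begin{lemma}\label{LemCover}
There is a set $\mathcal N_j$ with $\log|\mathcal N_j|\le C_1H_j$ and $W_j\subseteq\mathcal N_j+8\zeta_jB_\infty$.
\end{lemma}
\begin{proof}
Let $P$ be the law of $(\sigma,z)$, where $\sigma$ is a uniform sign and $z\sim\lambda$ is independent. Given $w=\int g\Phi\,d\lambda\in W_j$, let $Q$ have $P$-density
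\[
1-\|g\|_1/\eta_j+2(\sigma g(z))_+/\eta_j .
\]
Then $\E_Q[\sigma\Phi(z)]=w/\eta_j$ and $\kappa(Q\|P)\le1+2\chi^2/\eta_j^2$.

Take $r=\lceil b\rceil2^j/t_j^2\le2h8^{-j}/a$ independent pairs. Put $\xi=r^{-1}\sum_l\sigma_l\Phi(z_l)-w/\eta_j$, and round each coordinate of $\xi/(4t_j)$ toward zero to get $v\in\mathbb Z^M$. Under $Q^r$, Hoeffding's inequality gives
\[
\E\|v\|_1\le M\sum_{i\ge1}2e^{-8i^22^jb}\le3Me^{-2b}8^{-j}\le\frac{3h8^{-j}}{eb}.
\]
Thus $Q^r(v\in\mathcal V_j)\ge1/2$. By Cauchy--Schwarz and~\eqref{EqScales},
\[
P^r(v\in\mathcal V_j)\ge\tfrac14\kappa(Q\|P)^{-r}\ge\tfrac14e^{-Cr(a+j)}\ge e^{-CH_j}.
\]
Now let $Z=\eta_jr^{-1}\sum_l\sigma_l\Phi(z_l)-4\zeta_jV$, with the pairs drawn from $P$ and $V$ independent and uniform on $\mathcal V_j$. The law of $Z$ does not depend on $w$. By~\eqref{EqCount}, $\PP(\|Z-w\|_\infty\le4\zeta_j)\ge e^{-C_1H_j}$ for every $w\in W_j$. A subset of $W_j$ with pairwise distances above $8\zeta_j$ therefore has at most $e^{C_1H_j}$ points. Take a maximal one.
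\end{proof}

\subsection{Statistics with low sensitivity}

For $\|\theta\|_1\le1$, consider the random function equal to $\operatorname{sign}(\theta_f)f$ with probability $|\theta_f|$ for each $f\in\F$, and to zero otherwise. Let $F_{\theta,j}$ be the average of
\[
r_j=\lceil a\rceil2^j/t_j^2
\]
independent copies. Then $\E F_{\theta,j}=f_\theta$, $r_j=8r_{j+1}$ and $r_j\le2h8^{-j}/b$. In particular, $F_{\theta,j}$ always belongs to $\{f_v/r_j:v\in\mathcal V_j\}$. Define
\[
g_{\theta,j}=\E\,[F_{\theta,j}]_{4t_j},\qquad R_j(\theta)=\nu_Xg_{\theta,j}+\mu(f_\theta-g_{\theta,j}).
\]
Changing one record changes $R_j(\theta)$ by at most $8t_j/n$.

\begin{lemma}\label{LemProxy}
Under either hypothesis of Theorem~\ref{ThmRefine}, outside an event of probability $2\gamma$, the bound $\|\mu-\nu\|_2\le\chi$ implies:
\begin{enumerate}
\item $|R_j(\theta)-\nu_Xf_\theta|\le C_2\zeta_j$ for all $j$ and all $\theta\in\Theta_j$;
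\item if $M>h$, then $|R_0(\theta)-\mu f_\theta|\le C_2\zeta_0$ for all $\theta\in\Theta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
All expectations here are over the random functions. At each point of $\Omega$, Hoeffding's inequality gives
\[
\E\,u_{3t_i}(F_{\theta,i}-f_\theta)^2\le\int_0^\infty4xe^{-r_i(3t_i+x)^2/2}dx\le4t_i^2e^{-(9/2)2^ia}\le(2\zeta_i/\chi)^2 .
\]
The last step uses $(9/4)2^ia\ge a+i\log6$ and~\eqref{EqScales}. Since $|u_{4t}(x+x')|\le|u_t(x)|+|u_{3t}(x')|$, we obtain
\begin{equation}\label{EqTail}
\E\|u_{4t_i}(F_{\theta,i})\|_2\le3\zeta_j/\chi\qquad(\theta\in\Theta_j,\ i\ge j).
\end{equation}
We have $\nu_Xf_\theta-R_j(\theta)=(\nu_X-\mu)(f_\theta-g_{\theta,j})$. By~\eqref{EqTail} and Cauchy--Schwarz, $|(\nu-\mu)(f_\theta-g_{\theta,j})|\le3\zeta_j$. It remains to treat $\nu_X-\nu$, which vanishes in the fixed-dataset case.

For $i<J$, write $F_{\theta,i}$ as the mean of eight independent copies $F^1,\dots,F^8$ of $F_{\theta,i+1}$, and put
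\[
\Delta=\frac18\sum_l[F^l]_{4t_{i+1}}-[F_{\theta,i}]_{4t_i}
=u_{4t_i}(F_{\theta,i})-\frac18\sum_lu_{4t_{i+1}}(F^l).
\]
Then $|\Delta|\le20t_i$ and $\E\Delta=g_{\theta,i+1}-g_{\theta,i}$. As $\theta$ varies, $\Delta$ ranges over a fixed set of at most $|\mathcal V_{i+1}|^8\le e^{CH_i}$ functions. By Bernstein's inequality and a union bound, with probability at least $1-e^{-H_i}$ all of them satisfy
\[
|(\nu_X-\nu)\Delta|\le C\sqrt{\nu|\Delta|\;t_iH_i/n}+Ct_iH_i/n .
\]
For $\theta\in\Theta_j$ and $i\ge j$, inequality~\eqref{EqTail} gives $\E\,\nu|\Delta|\le6\zeta_j\|\nu\|_2/\chi\le6\zeta_j/\epsilon$. Jensen's inequality and~\eqref{EqScales} now yield
\[
|(\nu_X-\nu)(g_{\theta,i+1}-g_{\theta,i})|\le C\sqrt{\zeta_jt_iH_i/N}+Ct_iH_i/N\le C(6/7)^{i/2}\zeta_j .
\]
Since $g_{\theta,J}=f_\theta$, summing over $j\le i<J$ proves (1), with failure probability at most $\gamma$.

If $M>h$, then $d=\min\{D,N\}$, so $\eta_0\ge\min\{\chi,1\}$ and $\|\mu-\nu\|_1\le2\eta_0$. We have $R_0(\theta)-\mu f_\theta=(\nu_X-\mu)g_{\theta,0}$ and $|(\nu-\mu)g_{\theta,0}|\le8\zeta_0$. In the i.i.d.\ case, $\|\nu\|_2\ge1$ also gives $\epsilon\le\eta_0$. By Hoeffding's inequality and a union bound over $\mathcal V_0$, with probability at least $1-\gamma$,
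\[
\sup_\theta|(\nu_X-\nu)g_{\theta,0}|\le Ct_0\sqrt{h/n}=Ct_0\sqrt{\epsilon\eta_0}\le C\zeta_0 .
\]
This proves (2).
\end{proof}

\subsection{Proof of Theorem~\ref{ThmRefine}}

Set $A=C_2+224(C_1+4)$, $\beta_0=0$ and $\beta_j=\beta_{j-1}+50A\zeta_j$. Define
\[
S_j(y)=\sup_{\theta\in\Theta_j}\big\{\ip\theta y-R_j(\theta)-\beta_j\|\theta\|_1\big\},\qquad V_j(y)=\frac{H_jS_j(y)}{224\,\zeta_j}.
\]

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Algorithm 1: Refinement of a reference measure}\\
\textbf{Input:} Dataset $X$, class $\F$, density $\mu$, parameters $\chi,\epsilon,\gamma$\\
1. If $M>h$, set $y_0=\mu\Phi$. Otherwise draw $y_0\in B_\infty$ with density proportional to $e^{-V_0}$.\\
2. For $j=1,\dots,J$, draw $y_j\in y_{j-1}+6A\mathcal N_j$ with probability proportional to $e^{-V_j}$.\\
\textbf{Output:} $y_J$}}
\end{center}

\emph{Privacy.} The sets $\Theta_j$ and $\mathcal N_j$ do not depend on the data. By~\eqref{EqScales}, changing a record changes $V_j$ by at most $(6/7)^j\epsilon/28$. The total privacy cost is at most $\sum_j(6/7)^j\epsilon/14\le\epsilon/2$.

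\emph{Accuracy.} Put $y^*=\nu_X\Phi$ and assume the conclusions of Lemma~\ref{LemProxy}. Together with Lemma~\ref{LemDual}, they give
\begin{align}
\|y-y^*\|_\infty\le\beta_j&\implies S_j(y)\le C_2\zeta_j,\label{EqComplete}\\
S_j(y)\le A\zeta_j&\implies y^*-y\in 2AW_j+(\beta_j+2A\zeta_j)B_\infty .\notag
\end{align}
More precisely, the same two lemmas give the form that we use:
\begin{equation}\label{EqSound}
S_j(y)\le(A-C_2)\zeta_j\implies y^*-y\in AW_j+(\beta_j+A\zeta_j)B_\infty .
\end{equation}
The constant $C_1$ in the definition of $A$ may be enlarged. We fix it so that $\log|\mathcal N_j|\le(C_1-C_2)H_j$ for every $j$; in particular, $C_1\ge C_2$.

We show inductively that $S_j(y_j)\le(A-C_2)\zeta_j=224(C_1+4)\zeta_j$, with failure probability $e^{-H_j}$ at stage $j$. For $j=0$ and $M>h$, this follows from Lemma~\ref{LemProxy}(2). For $M\le h$, the function $V_0$ is convex, so Lemma~\ref{LemConvex} and~\eqref{EqComplete} give $S_0(y_0)\le(C_2+896)\zeta_0$.

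Suppose the claim holds at stage $j-1$. We have $W_{j-1}\subseteq6W_j\subseteq6\mathcal N_j+48\zeta_jB_\infty$ and $\zeta_{j-1}=\frac32\zeta_j$. By~\eqref{EqSound}, some candidate at stage $j$ lies within $\beta_j$ of $y^*$. By~\eqref{EqComplete} and the guarantee of the exponential mechanism,
\[
S_j(y_j)\le C_2\zeta_j+224(C_1-C_2+1)\zeta_j\le(A-C_2)\zeta_j .
\]
The failure probabilities of all stages sum to at most $\gamma$. Finally, $W_J\subseteq\eta_JB_\infty=\zeta_JB_\infty$, so~\eqref{EqSound} gives
\[
\|y_J-y^*\|_\infty\le\beta_J+2A\zeta_J\le102A\zeta_0\le C\sqrt{h\Lambda}/N. \tag*{$\square$}
\]

\section{Upper bounds in Theorems~\ref{ThmDisc} and~\ref{ThmCont}}\label{AppUpper}

\subsection{Common reductions}

Constant multiples of $\gamma$ in the failure probability can be absorbed by changing $C$. It suffices to release a vector $y$ with error at most $\delta/4$. Indeed, for admissible $k$ there exists a $\delta/4$-accurate dataset: take $X$ itself if $k=n$, and otherwise sample from $\nu_X$ and apply Hoeffding's inequality. Fix a finite $\delta/4$-net of $\{\nu_Y\Phi:Y\in\Omega^k\}$, and output a dataset representing the net point closest to $y$. This is post-processing, and the result is $\delta$-accurate.

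Suppose Theorem~\ref{ThmRefine} applies with $\chi=C'\Gamma D/N$, for a constant $C'\ge1$ and an $\epsilon/2$-private $\mu$. Its parameters satisfy $d\le d'\le C'\Gamma d$, $a'\le a+\log(C'\Gamma)$ and $b'\le b$, so $\Lambda'\le C\Gamma ab$. If $ab\le d$, its error is at most $C\Gamma\sqrt{dab}/N=C\Gamma\rho(D)$.

If $ab>d$, then $\rho(D)=d/N$. When $d=N$, release zero. When $d=M$, draw $y\in B_\infty$ with density proportional to $\exp(-N\|y-\nu_X\Phi\|_\infty/4)$. This is $\epsilon$-private and has error at most $8(M+\Gamma)/N$ by Lemma~\ref{LemConvex}.

It remains to construct $\mu$, and to handle the case $ab>d=D<\min\{M,N\}$. In that case we release $\mu\Phi$.

\subsection{Discrete case}

If $D=KN$, take $\mu=\lambda$. Then $\|\mu-\nu\|_2\le\|\nu\|_2\le\sqrt K\le D/N$, and the remaining case does not arise.

If $D=|\Omega|$, add Laplace noise of scale $4/\epsilon$ to each count, multiply by $|\Omega|/n$, and project in $L_2(\lambda)$ onto the probability densities. This is $\epsilon/2$-private. Projection does not increase the distance to any density, so Lemma~\ref{LemLap} gives $\|\mu-\nu_X\|_2\le C\Gamma D/N$. The fixed-dataset form of Theorem~\ref{ThmRefine} applies. The same inequality bounds the error of $\mu\Phi$ in the remaining case. \hfill$\square$

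\subsection{Continuous case}

Put $D_s=N^{p/(p+s)}$, and divide $[0,1]^p$ into $B$ congruent cubes, where $D_s\le B\le2^pD_s$. On each cube, take the rescaled copy of a fixed orthonormal basis for polynomials of degree at most $s_0$. The resulting orthonormal system $(e_l)$ has $O(B)$ members and satisfies $\sum_l|e_l(x)|\le C\sqrt B$. Add Laplace noise of scale $C\sqrt B/N$ to the coefficients $\nu_Xe_l$, making them $\epsilon/2$-private. Let $\mu$ be the $L_2$ projection of the resulting function onto the probability densities.

There are three contributions to the $L_2$ error. By Taylor's theorem, the bias is at most $CB^{-s/p}\le CD_s/N$. By Lemma~\ref{LemLap}, the noise contributes at most $C\Gamma B/N$. The sampling error has mean at most $C\sqrt{B/n}$ and bounded differences $C\sqrt B/n$, so McDiarmid's inequality bounds it by $C\sqrt{\Gamma B/n}$. Hence, with probability at least $1-2\gamma$,
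\begin{equation}\label{EqPilot}
\|\mu-\nu\|_2\le\chi_0:=C\big(\Gamma D_s/N+\sqrt{\Gamma D_s/n}\big)\le C\Gamma D/N .
\end{equation}
The last step uses $1/n=n\epsilon^2/N^2\le D/N^2$. The bounds on the bias and the basis for $B=1$ give $\|\nu\|_2\le C$. Thus $\epsilon\|\nu\|_2\le CD/N$, and Theorem~\ref{ThmRefine} applies.

In the remaining case, $a=1$ and $b>D$, so $\log(2M)\le2b=2+2\log(M/D)$. By~\eqref{EqPilot} and Hoeffding's inequality, $\mu\Phi$ has error at most $\min\{2,\chi_0+\sqrt{2\log(2M/\gamma)/n}\}$. Since $n^{-1/2}\le D/N$, this is at most $C\Gamma\delta^*$. \hfill$\square$

\section{Lower bounds in Theorems~\ref{ThmDisc} and~\ref{ThmCont}}\label{AppLower}

\subsection{Coupling two samples}

For integers $r,q\ge1$ and a real $\ell>0$, an \emph{$(r,q,\ell)$-coupling} consists of functions $\phi_1,\dots,\phi_{rq}:\Omega\to[-1,1]$ with disjoint supports, and a random triple $(X,I,X')$ with the following properties.
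\begin{itemize}
\item The indices are divided into $r$ groups of size $q$. The set $I$ contains one independent uniform index from each group.
\item $X$ is i.i.d.\ from $\lambda$ and independent of $I$. Given $I$, the dataset $X'$ is i.i.d.\ from a member of $\mathcal P$.
\item The differences $\Delta_j=n(\nu_{X'}-\nu_X)\phi_j$ vanish for $j\notin I$, and
\[
\E\,d_H(X,X')\le\frac{2r\ell}\epsilon,\qquad \PP\Big(|\Delta_j|\ge\frac\ell{2\epsilon}\,\Big|\,I\Big)\ge\frac{\min\{1,\ell\}}{16}\quad(j\in I).
\]
\end{itemize}

\begin{lemma}\label{LemCouple}
In either theorem, there is $c_0\in(0,1)$ such that a coupling exists in each of these cases:
(i) $\ell\ge1$, $rq\ell^2\le c_0D$ and $r\ell\le c_0N$;
(ii) $r=q=1$ and $\ell=c_0$.
\end{lemma}
\begin{proof}
By the Paley--Zygmund inequality, a binomial variable $Z$ satisfies
\begin{equation}\label{EqBin}
\PP(Z\ge\E Z/2)\ge\min\{1,\E Z\}/8 .
\end{equation}

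\emph{Discrete domain.} Reserve a set $\Omega_0$ of $\lceil|\Omega|/2\rceil$ points. Among the others, choose $rq$ disjoint cells, each of measure at least $1/(6rq)$, and let the $\phi_j$ be their indicators. Independently move each record in $\Omega_0$ to a uniform point of cell $j$ with probability $\ell/(N\lambda(\Omega_0))$, for each $j\in I$. For small $c_0$, these probabilities sum to at most one, and the new density is at most $1+6rq\ell/N\le K$. Each $\Delta_j$ with $j\in I$ is binomial with mean $\ell/\epsilon$, so~\eqref{EqBin} applies.

For the continuous domain, take a grid of $B$ congruent cubes with $rq\le B\le2^prq$. Let $\phi_j$ equal $1$ on the right half of cube $j$, $-1$ on its left half, and zero elsewhere. We obtain $X'$ by reflecting some records between the halves of the cubes in $I$.

\emph{Continuous domain, with $D=N^{p/(p+s)}$ or in case (ii).} Fix a nonzero smooth function $\psi$ with $|\psi|\le1$, compactly supported in the open unit cube, odd under reflection and nonnegative on the right half. Let $\psi_j$ be its copy on cube $j$, and put $\alpha=2B\ell/(N\|\psi\|_1)$. For $j\in I$, independently reflect each record $x$ in the left half of cube $j$ with probability $\alpha|\psi_j(x)|$. The new density is $1+\alpha\sum_{j\in I}\psi_j$. Both $\alpha$ and the H\"older constant of this density are at most $CB^{1+s/p}\ell/N\le Cc_0$, so the construction is valid for small $c_0$. The number of reflected records in cube $j$ is $\Delta_j/2$ and is binomial with mean $\ell/\epsilon$. Again~\eqref{EqBin} applies.

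\emph{Continuous domain, with $D=n\epsilon^2$ in case (i).} Here $X'$ will also be uniform. Put $w=\lceil\ell/\epsilon\rceil\le2\ell/\epsilon$. Condition on the location of every record up to reflection. The $n_j$ records in cube $j$ then define a uniform element of $\{-1,1\}^{n_j}$, independently across cubes.

By~\cite{BTK}, for $n_j\ge1$ this Boolean cube can be partitioned into $\binom{n_j}{\lfloor n_j/2\rfloor}\le2^{n_j}/\sqrt{n_j}$ chains, in which each step changes one $-1$ to $1$. Cut each chain into runs of $2w$ elements, leaving fewer than $2w$ over. In each run, exchange the $i$th and $(i+w)$th elements for $1\le i\le w$. This defines a bijection of the Boolean cube which fixes at most a fraction $2w/\sqrt{n_j}$ of its points.

Apply this bijection in each cube $j\in I$. The law of the sample is preserved, and at most $rw$ records move. For small $c_0$, we have $\E n_j=n/B\ge32w^2$. By~\eqref{EqBin}, $n_j\ge16w^2$ with probability at least $1/8$. Given this, $|\Delta_j|=2w$ with probability at least $1/2$.
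\end{proof}

\subsection{From couplings to errors}

\begin{lemma}\label{LemLower}
There is an absolute $C_0\ge1$ with the following property. Suppose a coupling exists with $\ell\ge1$ and $q\ge e^{C_0\ell}$, and an integer $1\le v\le r$ satisfies $M\ge r\ell e^{C_0v}$. Then for some class of at most $M$ functions, every $\epsilon$-private mechanism has error at least $c\ell\sqrt{rv}/N$ with probability at least $1/128$, for some $\nu\in\mathcal P$.
\end{lemma}
\begin{proof}
Let $G$ be the event that $d_H(X,X')\le128r\ell/\epsilon$ and at least $r/32$ indices have $|\Delta_j|\ge\ell/(2\epsilon)$. The number of such indices is at most $r$ and has mean at least $r/16$. By Markov's inequality, $\PP(G)\ge1/32-1/64=1/64$.

Let $(I'',X'')$ be a conditionally independent copy of $(I,X')$ given $X$. Then $I$ and $I''$ are independent, so $\PP(|I\cap I''|\ge r/64)\le2^rq^{-r/64}$. If $G$ holds and $|I\cap I''|<r/64$, at least $r/64$ indices satisfy $n|(\nu_{X'}-\nu_{X''})\phi_j|\ge\ell/(2\epsilon)$.

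Choose $M$ functions $\sum_j\sigma_j\phi_j$, with all signs independent. Apply Lemma~\ref{LemSigns} with $\lceil r/64\rceil$ and $\lceil v/64\rceil$. For $\delta=c\ell\sqrt{rv}/N$ with small $c$, and for large $C_0$, we obtain
\[
\PP\big(G,\ \|\nu_{X'}\Phi-\nu_{X''}\Phi\|_\infty\le2\delta\big)\le2^rq^{-r/64}+\exp(-Me^{-3v})\le e^{-300r\ell}.
\]
Fix signs for which the final bound holds.

Given a mechanism $\mathcal A$, let $E$ be the event that $G$ holds and $\|\mathcal A(X)-\nu_{X'}\Phi\|_\infty\le\delta$. Define $E''$ in the same way for the copy, using the same output $\mathcal A(X)$. Given $(X,\mathcal A(X))$, these events are independent and equally likely. Hence $\PP(E)^2\le\PP(E\cap E'')\le e^{-300r\ell}$. By group privacy,
\[
\PP\big(G,\ \|\mathcal A(X')-\nu_{X'}\Phi\|_\infty\le\delta\big)\le e^{128r\ell}\,\PP(E)\le1/128 .
\]
Thus $\mathcal A$ fails on $X'$ with probability at least $1/128$, and the same is true conditionally on some value of $I$.
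\end{proof}

\subsection{Choice of parameters}

Let $c_1>0$ be sufficiently small in terms of $c_0$ and $C_0$. If $d\ge1/c_1$, choose
\[
\ell=\max\{1,c_1\min\{a,d\}\},\quad r=\lfloor c_1d/\ell\rfloor\ge1,\quad q=\lceil e^{C_0\ell}\rceil,\quad v=\min\{r,\lceil b/C_0\rceil\}.
\]
Then $r\ell\le c_1d\le c_0N$, and
\[
rq\ell^2\le2c_1de^{(C_0+1)\ell}\le2c_1de^{C_0+1+a}\le c_0D,\qquad r\ell e^{C_0v}\le c_1de^{C_0+b}\le M .
\]
Both lemmas apply. Since $r\ell\ge c_1d/2$,
\[
\ell\sqrt{rv}\ge c\min\big\{d,\sqrt{d\min\{a,d\}\,b}\big\}=cN\rho(D).
\]

If $d<1/c_1$, then $\rho(D)\le C/N$. Use case (ii) of Lemma~\ref{LemCouple} with $\F=\{\phi_1\}$. With probability at least $c_0/32$, we have $|\Delta_1|\ge c_0/(2\epsilon)$ and $d_H(X,X')\le64/\epsilon$. For such a pair, no output has error below $c_0/(4N)$ on both datasets. By group privacy, the two failure probabilities sum to at least $e^{-64}$. Since $\lambda\in\mathcal P$, averaging gives the lower bound $c\rho(D)$ in this case as well. This completes the proof of Theorem~\ref{ThmDisc}.

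It remains to treat the second term of $\delta^*$ in Theorem~\ref{ThmCont}, for $M>D$. Since $N\le D^{1+s/p}$, we may choose $C_3\ge6$, depending only on $(p,s)$, so that $e^{C_3D/2}\ge N+1$. If $\log(M/D)\le C_3D$, then $1/n\le D/N^2$ shows that the second term is at most $C\rho(D)$.

Otherwise, $\sqrt M\ge N+1$. Let $\nu$ be uniform, and let $\F$ consist of $M$ Rademacher functions of the first coordinate. Their empirical averages are independent and symmetric. Put $v=\min\{n,\lfloor(\log M)/6\rfloor\}$. By Lemma~\ref{LemSigns}, any fixed vector has error below $\frac13\sqrt{v/n}$ with probability at most $(1-M^{-1/2})^M\le e^{-\sqrt M}$. The output law of a private mechanism is at most $e^N$ times its law on a fixed dataset. Its success probability is therefore at most $e^{N-\sqrt M}\le1/e$. Taking the larger of the two lower bounds completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{ThmFast}}\label{AppFast}

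The following is a form of Zou's smoothing principle~\cite{Zou}. We include a proof for completeness.

\begin{lemma}\label{LemZou}
Let $\varphi:\mathbb R\to(0,1]$ be smooth, with $(\log\varphi)''\ge-v$ for some $v>0$. Let $\omega(x)=\frac{\epsilon_0}2e^{-\epsilon_0|x|}$, and suppose $0<\pi\le1/e$ and $v\log(1/\pi)\le\epsilon_0^2$. Then $\Psi=(1-\pi)\varphi+\pi\,\varphi*\omega$ satisfies $|\Psi'|\le4\epsilon_0\Psi$.
\end{lemma}
\begin{proof}
We have $|(\varphi*\omega)'|\le\epsilon_0\,\varphi*\omega$, so only points with $G=|(\log\varphi)'|>4\epsilon_0$ need attention. At such a point, integrating in the direction in which $\varphi$ increases gives
\[
\varphi*\omega\ge\varphi\int_0^{G/(2v)}\frac{\epsilon_0}2e^{(G-\epsilon_0)x-vx^2/2}dx\ge\varphi\,\frac{\epsilon_0}G\big(e^{G^2/(4v)}-1\big).
\]
With $z=G^2/\epsilon_0^2\ge16$, we have $\pi e^{G^2/(4v)}\ge e^{z/4-1}\ge z+1$. Hence $G\varphi\le\epsilon_0\pi\,\varphi*\omega$, and $|\Psi'|\le2\epsilon_0\Psi$ at this point.
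\end{proof}

\emph{Algorithm.} Compute the density $\mu$ of~\eqref{EqPilot}, which is a histogram because $s\le1$. Divide each of its cubes into $\lceil n^{1/s}\rceil^p$ congruent cells, giving $m$ cells with $n\le m\le Cn^{1+p/s}$. Draw one uniform point $z_i$ from each cell, and identify $f$ with the vector $(f(z_i))_{i\le m}$. Let $\bar\mu,\bar\nu$ be the vectors of cell probabilities, and let $\mathbf n$ be the vector of cell counts. Put
\[
Q=\log(2M/\gamma)\sqrt{\log(m/\gamma)},\qquad T=\lceil\chi_0N/Q\rceil,\qquad \alpha=\frac\epsilon{16\sqrt{T\log(m/\gamma)}} .
\]
Form $\tilde{\mathbf n}$ by adding Laplace noise of scale $16/\epsilon$ to each count independently with probability $\gamma/m$. Start at $w_1=\bar\mu$. For $t=1,\dots,T$, select $f_t$ among the $2M$ signed test functions with probability proportional to $\exp(\alpha\ip f{\tilde{\mathbf n}-nw_t})$. Let $w_{t+1}$ be the Euclidean projection of $w_t+\chi_0f_t/(m\sqrt T)$ onto the simplex. Output $k$ independent points from the distribution $\bar w=T^{-1}\sum_{t\le T}w_t$ on $\{z_i\}$. Since $T\le Cn$, the running time is polynomial.

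\emph{Privacy.} Fix $\mu$, the $z_i$ and a sequence $(f_t)$; these determine every $w_t$. As a function of one coordinate of $\tilde{\mathbf n}$, the log-probability of the sequence has second derivative equal to $-\alpha^2$ times a sum of $T$ variances, each at most one. Apply Lemma~\ref{LemZou} with $v=T\alpha^2$, $\pi=\gamma/m$ and $\epsilon_0=\epsilon/16$, and average over the noise in the other coordinates. Changing one count by one changes the probability by a factor of at most $e^{\epsilon/4}$. Replacing a record changes two counts, so composition with the release of $\mu$ gives $\epsilon$-privacy.

\emph{Accuracy.} Each of the following statements holds outside an event of probability $O(\gamma)$. First, $\tilde{\mathbf n}=\mathbf n$, and~\eqref{EqPilot} gives $m\|\bar\mu-\bar\nu\|_2^2\le\chi_0^2$. Next, for every $f\in\F$, the four numbers
\[
\nu_Xf,\qquad \nu f,\qquad \ip f{\bar\nu},\qquad \ip f{\mathbf n/n}
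\]
are within $\xi=C\sqrt{\log(2M/\gamma)/n}$ of each other. For the first and last pairs, apply Hoeffding's inequality over $X$. For the middle pair, apply it over the $z_i$, using $\sum_i\bar\nu_i^2\le\|\nu\|_2^2/m\le C/n$ and the fact that the discretization bias is at most $C/n$.

Projection is a contraction, so
\[
m\|w_{t+1}-\bar\nu\|_2^2\le m\|w_t-\bar\nu\|_2^2-\frac{2\chi_0}{\sqrt T}\ip{f_t}{\bar\nu-w_t}+\frac{\chi_0^2}T .
\]
Summing gives $T^{-1}\sum_t\ip{f_t}{\bar\nu-w_t}\le\chi_0/\sqrt T$. Let $G_t$ be the gap between the largest exponent and the selected exponent in round $t$. Conditionally on the past, $\E e^{G_t}\le2M$, so Markov's inequality gives $\sum_tG_t\le T\log(2M/\gamma)$. Therefore
\[
\max_f|\ip f{\bar\nu-\bar w}|\le\frac{\chi_0}{\sqrt T}+\frac{16Q\sqrt T}N+2\xi .
\]
If $\chi_0N>Q$, this is at most $C\sqrt{\chi_0Q/N}+2\xi$. Otherwise $\bar w=\bar\mu$, and the left side is at most $\chi_0\le\sqrt{\chi_0Q/N}$. By the definition of $\chi_0$ and the arithmetic--geometric mean inequality,
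\[
\frac{\chi_0Q}N\le C\log(2M/\gamma)\left(\frac{\Gamma\log(n/\gamma)D_s}{N^2}+\frac1n\right).
\]
A final application of Hoeffding's inequality to the $k$ output points, and a rescaling of $\gamma$, complete the proof. \hfill$\square$

\end{document}
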